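\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newcommand{\R}{\mathbb{R}}

\title{Near-global optimality in model predictive control\\ via a single Lagrangian estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local solvers often return excellent solutions to non-convex optimal control problems. Baayen and Postek explained this by a theorem on regular model predictive control problems: a Karush-Kuhn-Tucker (KKT) point is optimal among all controls whose outputs lie in a certain tangent cone. We give a short proof of their theorem, which evaluates the Lagrangian along one sequence of controls. It needs no transformed optimization problem, no constraint qualification on the inequalities, and no calculus of cones. The original work treats the control-to-output map as one-to-one. We show by example that its listed conditions do not imply this, and that under those conditions alone the conclusion can fail. Our proof covers the one-to-one case and, with no extra step, every other regular problem and KKT point for which the conclusion is true.
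\end{abstract}

\section{Introduction}
In model predictive control (MPC) of rivers, pipelines and power systems, one usually minimizes a convex tracking cost subject to nonlinear dynamics. Time limits favour local solvers, which deliver a Karush-Kuhn-Tucker (KKT) point. One would like to know which other controls such a point is guaranteed to match or outperform.

Baayen and Postek \cite[Theorem 3.1]{BP} gave an answer for a class of problems they call \emph{regular}.\footnote{All our references and remarks concern the 2020 preprint. We have not compared it with the later journal version.} A KKT point is at least as good as any control whose output is displaced from its own in a direction tangent to the set of attainable outputs. Their proof has four stages. It inverts the control-to-output map to obtain a second optimization problem, and matches the KKT points of the two problems. It then invokes the theorem that the tangent cone equals the linearized cone when the active constraint gradients are independent. Finally, it passes to polar cones and applies convexity.

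The theorem has several relatives. A convex function composed with a map with invertible Jacobian is a classical example of an \emph{invex} function \cite{Hanson,Craven,BM}. Guignard \cite{Guignard} used tangent cones to make first-order conditions sufficient on non-convex sets. More recently, short proofs of global optimality under \emph{hidden convexity} were given in \cite[Proposition 1]{FHH} and \cite[Proposition 1]{FHLW}. These also transfer stationarity to a transformed problem, and they require its feasible set to be convex, which is not assumed here. The effect of parametrizations on stationary points, including parametrizations that are not one-to-one, is studied in \cite{LKB}; see also \cite[Chapter 6]{RW} for tangents and normals to image sets.

In this paper, we avoid the transformed problem altogether. On the feasible set, the Lagrangian lies below the objective, and at a KKT point it touches the objective and has zero derivative. Evaluating it along a feasible sequence is a textbook device for proving second-order sufficient conditions \cite[e.g.]{NW}. We borrow this device and apply it, to first order, to the sequence that defines a tangent vector. The closing use of convexity is the same as in \cite{BP}.

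We make three contributions.
\begin{enumerate}[(a)]
\item Concerning the proof, we replace the four stages above by one estimate and the gradient inequality for convex functions.
\item Concerning the hypotheses, we do not use independence of the active constraint gradients, and we need less than a one-to-one control-to-output map.
\item Concerning the scope, we show that what we do need is also necessary. This repairs a step in \cite{BP}, where a global inverse is inferred from an invertible Jacobian.
\end{enumerate}

Section~\ref{sec:regular} recalls the problem class. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:sharp}, on which the proof does not depend, establishes necessity and gives examples.

\section{Regular MPC problems}\label{sec:regular}
We work in the setting of \cite{BP}, with states $x\in\R^m$, controls $u\in\R^n$, and the problem
\begin{equation}\label{eq:P}
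\min_{x,u}\ f(g(x)) \quad\text{subject to}\quad c(x,u)=0,\quad d(u)\le 0. \tag{$\mathcal P$}
\end{equation}
Here $g:\R^m\to\R^n$ extracts the output from the state, $f:\R^n\to\R$ is the cost, and $d$ has finitely many components. The admissible controls form the set $U:=\{u\in\R^n: d(u)\le 0\}$. Gradients are written as row vectors.

\begin{defn}[{\cite[Definition 2.1]{BP}}]\label{def:rmpc}
Problem \eqref{eq:P} is a \emph{regular MPC (rMPC)} problem if $f,g,c,d$ are continuously differentiable and the following hold, with Conditions 3, 4 and 7 required whenever $u\in U$ and $c(x,u)=0$:
\begin{enumerate}
\item the inequalities involve only the controls, and $U$ is bounded;
\item the states are subject to no further constraints;
\item $\nabla_x c$ is square and invertible;
\item $\nabla_u c$ has full rank;
\item at each $u\in U$, the gradients $\nabla d_i(u)$ with $d_i(u)=0$ are linearly independent;
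\item each $u\in U$ determines exactly one state $x(u)$ with $c(x(u),u)=0$;
\item the $n\times n$ matrix $J(u):=-\nabla_x g\,(\nabla_x c)^{-1}\,\nabla_u c$ is invertible;
\item $f$ is convex.
\end{enumerate}
\end{defn}

Condition 1 and the continuity of $d$ make $U$ compact.

Conditions 3 and 6 serve to eliminate the states. Put $T(u):=g(x(u))$ and $Y:=T[U]$. Near any $\bar u\in U$, the implicit function theorem provides a continuously differentiable solution of $c(x,u)=0$, and by Condition 6 it equals $x(u)$ for admissible $u$. Thus, near $\bar u$, the map $T$ is the restriction of a continuously differentiable map whose Jacobian at $\bar u$ is $J(\bar u)$. The problem becomes
\begin{equation}\label{eq:PU}
\min_u\ f(T(u)) \quad\text{subject to}\quad d(u)\le 0. \tag{$\mathcal P^U$}
\end{equation}
A control $\bar u\in U$ is a \emph{KKT point} of \eqref{eq:PU} if some multiplier $\lambda$ satisfies
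\begin{equation}\label{eq:kkt}
\lambda\ge 0,\qquad \lambda^\top d(\bar u)=0,\qquad \nabla f(T(\bar u))\,J(\bar u)+\lambda^\top\nabla d(\bar u)=0 .
\end{equation}

Condition 7 makes $T$ locally one-to-one. In \cite{BP}, $T$ is taken to be one-to-one on all of $U$, both in the set-up of the theorem (see Figure 2 there) and in its proof, which differentiates $T^{-1}$. Since this does not follow from Definition~\ref{def:rmpc}, we mention it explicitly below.

\section{Hidden invexity}\label{sec:main}
\subsection{Introduction and the main result}
The set $Y$ of attainable outputs need not be convex, so the guarantee is phrased in terms of its tangent cone.

\begin{defn}\label{def:cone}
The \emph{tangent cone} $\mathcal T_Y(y)$ at $y\in Y$ consists of all limits of quotients $(y^k-y)/t_k$ in which $y^k\in Y$, $y^k\to y$, $t_k>0$ and $t_k\to0$.
\end{defn}

The first assertion below is the theorem of Baayen and Postek. Both assertions are proved together in Section~\ref{sec:proof}.

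\begin{thm}\label{thm:main}
Let $u^*$ be a KKT point of an rMPC problem \eqref{eq:PU}, and put $y^*:=T(u^*)$. If $T$ is one-to-one, then $u^*$ minimizes $f\circ T$ over
\[
V(u^*):=\{u\in U: T(u)-y^*\in\mathcal T_Y(y^*)\}.
\]
More generally, this conclusion holds whenever
\begin{equation}\label{eq:K}
\text{every $\bar u\in U$ with $T(\bar u)=y^*$ is a KKT point.} \tag{K}
\end{equation}
\end{thm}

Proposition~\ref{prop:nec} will show that the conclusion is false whenever \eqref{eq:K} fails. No valid instance of the statement in \cite{BP} is therefore lost.

Both corollaries of \cite{BP} carry over. In the first, \eqref{eq:K} is automatic.

\begin{cor}
A KKT point $u^*$ of an rMPC problem that lies in the interior of $U$ minimizes $f\circ T$ over $U$.
\end{cor}

Indeed, $\lambda^\top d$ has a local maximum at $u^*$, so its gradient vanishes there. Then \eqref{eq:kkt} and Condition 7 give $\nabla f(y^*)=0$, so $y^*$ minimizes the convex function $f$ over $\R^n$.

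\begin{cor}
Let $u^*$ be a KKT point of an rMPC problem, and suppose that \eqref{eq:K} holds. If $u^*\in W\subset U$ and $T[W]$ is convex, then $u^*$ minimizes $f\circ T$ over $W$.
\end{cor}

Here $Y$ contains the segment from $y^*$ to $T(u)$ for each $u\in W$, and so $W\subset V(u^*)$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Fix $u\in V(u^*)$. By Definition~\ref{def:cone}, there are controls $u^k\in U$, with outputs $y^k:=T(u^k)\to y^*$, and positive numbers $t_k\to0$ such that
\[
(y^k-y^*)/t_k\to T(u)-y^*.
\]
As $U$ is compact, we may pass to a subsequence with $u^k\to\bar u\in U$. Then $T(\bar u)=y^*$, so $\bar u$ is a KKT point by \eqref{eq:K}; in the one-to-one case, it is $u^*$ itself. Differentiability of $T$ gives $J(\bar u)^{-1}(y^k-y^*)=u^k-\bar u+o(\|u^k-\bar u\|)$. Hence, for large $k$,
\[
\|u^k-\bar u\|\le 2\,\|J(\bar u)^{-1}(y^k-y^*)\|=O(t_k).
\]

Let $\lambda$ be a multiplier at $\bar u$, and let $L:=f\circ T+\lambda^\top d$. The three conditions in \eqref{eq:kkt} give, in order, $L\le f\circ T$ on $U$, $L(\bar u)=f(y^*)$, and $\nabla L(\bar u)=0$. Therefore
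\[
f(y^k)\ \ge\ L(u^k)\ =\ L(\bar u)+o(\|u^k-\bar u\|)\ =\ f(y^*)+o(t_k).
\]
Since $f$ is convex and differentiable,
\[
f(T(u))-f(y^*)\ \ge\ \nabla f(y^*)\,(T(u)-y^*)\ =\ \lim_{k\to\infty}\frac{f(y^k)-f(y^*)}{t_k}\ \ge\ 0,
\]
as required. \qed

\medskip
Condition 5 was not used, and boundedness of $U$ served only to make $u^k$ converge. If Condition 1 of \cite{BP} is read as allowing unbounded $U$, then the continuous inverse used in that paper gives $u^k=T^{-1}(y^k)\to u^*$ directly, and the rest of the proof is unchanged.

\section{Sharpness and examples}\label{sec:sharp}
In this section we show that \eqref{eq:K} cannot be weakened, and that regularity does not imply it. The first fact is a constrained form of the principle that preimages of stationary points are stationary \cite[Proposition 3.13]{LKB}.

\begin{prop}\label{prop:nec}
Let $u^*$ be a KKT point of an rMPC problem. If \eqref{eq:K} fails, then $u^*$ does not minimize $f\circ T$ over $V(u^*)$.
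\end{prop}

\begin{proof}
We use Gordan's theorem \cite[Chapter 2]{Mangasarian}: if no nontrivial nonnegative combination of the row vectors $a_0,\dots,a_r$ vanishes, then some $w$ satisfies $a_jw<0$ for all $j$.

Suppose $\bar u\in U$ has output $y^*$ and is not a KKT point. Consider $\nabla f(y^*)J(\bar u)$ together with the gradients of the constraints active at $\bar u$. Suppose a nontrivial nonnegative combination of these vectors vanished. By Condition 5 the first coefficient would be positive, and dividing by it would give \eqref{eq:kkt}, a contradiction. So there is a vector $w$ such that, with $v:=J(\bar u)w$,
\[
\nabla f(y^*)\,v<0,\qquad \nabla d_i(\bar u)\,w<0\quad\text{whenever } d_i(\bar u)=0 .
\]
Apply the inverse function theorem to the local extension of $T$ at $\bar u$. It yields a curve $\gamma(t)=\bar u+tw+o(t)$ that this extension maps to $y^*+tv$. For all small $t>0$, the displayed inequalities give $\gamma(t)\in U$ and $f(T(\gamma(t)))<f(y^*)$. In particular, $Y$ contains $y^*+tv$ for all small $t>0$, so every positive multiple of $v$ belongs to $\mathcal T_Y(y^*)$. The better controls $\gamma(t)$ thus lie in $V(u^*)$.
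\end{proof}

Our first example takes the polar-coordinate system of \cite[Example 2.6]{BP} and closes its range of angles.

\begin{exmp}
Let $U=[1,3]\times[0,2\pi]$, described by its four affine bounds, and let
\[
c(x,u)=x-(u_1\cos u_2,\ u_1\sin u_2),\qquad g(x)=x,\qquad f(y)=(y_1-2)^2+(y_2+1)^2 .
\]
Since $\nabla_xc=I$ and $\det J(u)=u_1\ge1$, all eight conditions of Definition~\ref{def:rmpc} hold. At $u^*=(2,0)$ the gradient of $f\circ T$ is $(0,4)$, so $u^*$ is a KKT point, with multiplier $4$ on the bound $-u_2\le0$. Its output $y^*=(2,0)$ is interior to the annulus $Y=\{y:1\le\|y\|\le3\}$, and hence $V(u^*)=U$. Yet $f(y^*)=1$, while $f$ vanishes at $(2,-1)\in Y$. The control that violates \eqref{eq:K} is $(2,2\pi)$.
\end{exmp}

This difficulty does not arise in regular problems with one bounded control and one output per time step, which is the form of the river experiment in \cite[Section 4]{BP}.

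\begin{exmp}
Consider an rMPC problem in which $U$ is a box with non-empty interior and each output $T_j$ depends only on $u_1,\dots,u_j$. Then $J$ is triangular, so Condition 7 gives $\partial T_j/\partial u_j\ne0$ throughout $U$. If $u,u'\in U$ first differ in coordinate $j$, Rolle's theorem shows that $T_j(u)\ne T_j(u')$. Thus $T$ is one-to-one, and Theorem~\ref{thm:main} applies at every KKT point.
\end{exmp}

\begin{thebibliography}{99}
\bibitem{BP} J. H. Baayen and K. Postek. Global optimality in model predictive control via hidden invariant convexity. arXiv:2007.07062, 2020.
\bibitem{BM} A. Ben-Israel and B. Mond. What is invexity? \emph{Journal of the Australian Mathematical Society, Series B} 28 (1986), 1--9.
\bibitem{Craven} B. D. Craven. Invex functions and constrained local minima. \emph{Bulletin of the Australian Mathematical Society} 24 (1981), 357--366.
\bibitem{FHH} I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
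\bibitem{FHLW} I. Fatkhullin, N. He, G. Lan, and F. Wolf. Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626.
\bibitem{Guignard} M. Guignard. Generalized Kuhn-Tucker conditions for mathematical programming problems in a Banach space. \emph{SIAM Journal on Control} 7 (1969), 232--241.
\bibitem{Hanson} M. A. Hanson. On sufficiency of the Kuhn-Tucker conditions. \emph{Journal of Mathematical Analysis and Applications} 80 (1981), 545--550.
\bibitem{LKB} E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, version of March 2024.
\bibitem{Mangasarian} O. L. Mangasarian. \emph{Nonlinear Programming}. McGraw-Hill, 1969.
\bibitem{NW} J. Nocedal and S. J. Wright. \emph{Numerical Optimization}, 2nd edition, Chapter 12. Springer, 2006.
\bibitem{RW} R. T. Rockafellar and R. J-B Wets. \emph{Variational Analysis}. Springer, 1998.
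\end{thebibliography}

\end{document}
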